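# A Square-Root Law for Sequential Hypothesis Testing with a Slowly Moving Byzantine Attacker

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential binary hypothesis testing with $s$ i.i.d. sensors, of which $c<s/2$ are controlled by an attacker at any time. For a fixed compromised set, Li, Mo and Hao showed that error probability $\alpha$ requires about $n=\log(1/\alpha)/((s-2c)I_{\min})$ samples, where $I_{\min}$ is the smaller Kullback–Leibler divergence. We ask what changes if the attacker can occasionally release one sensor and capture another. We assume that the log-likelihood ratio has finite variance and that the detector knows the attacker's budget of moves. For a budget $m=o(n)$, the minimax Average Sample Number exceeds $n$ by a term of order $\sqrt{(m+1)n}$. We identify its coefficient as an expected maximum of Brownian motions, and give an attack and a detector that form an equilibrium to this order. If moves are earned at a rate $\lambda\to0$, the error exponent falls by $(K+o(1))\sigma\sqrt\lambda$, where $\sigma$ is the standard deviation of the log-likelihood ratio under the slower hypothesis. We show that $K=\sqrt2$ for three sensors, and find the asymptotics of $K$ in large networks with a fixed fraction of compromised sensors.

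## I. INTRODUCTION

A detector that fuses data from networked sensors must tolerate sensors that an adversary has captured. The usual model bounds the number of captured sensors and fixes their identities. In a long-running system the second restriction is hard to guarantee. Devices are repaired, others are broken into, and a spoofing transmitter can be aimed at a new target.

Li, Mo and Hao [1] solved the sequential testing game to first order for a fixed compromised set. Its value, the exponent of the error probability per expected sample, is $(s-2c)I_{\min}$. It is attained by a flip attack and a voting rule. Their attacker is otherwise free to report anything, which suggests a question: *how often must the attacker move to lower this value, and by how much does it fall?*

One might expect $m$ moves in $n$ steps to cost the detector about $m\log(n/m)$ in log-likelihood, the logarithm of the number of possible routes. For $1\le m=o(n)$ the true cost is much larger, of order $\sqrt{mn}$. Honest sensors fluctuate, and the detector must allow that their most convincing stretches were forged. Assuming finite variance and a known budget, we determine this cost with its leading constant (Theorem 4). Three consequences follow.

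1. The value in [1] survives a total of $m$ moves if and only if $m=o(\log(1/\alpha))$.
2. A small rate $\lambda$ of moves lowers the value by an amount proportional to $\sqrt\lambda$.
3. For a fixed compromised set, the voting rule of [1] with equal thresholds is second-order optimal if and only if $s=2c+1$.

*Related Work:*

Without attacks, the sequential probability ratio test is optimal [3]. The game of [1] was extended to distributed networks in [2]. Fixed compromised sets are also assumed in work on fixed-sample testing [4], change detection [5] and testing over authenticated networks [6]. Ren, Yan and Mo [4] mention time-varying sets, and argue that a fixed set is reasonable when capturing a sensor is slow. Our results quantify that approximation in the sequential setting.

Mobile adversaries are classical in cryptography [7]. In adversarial hypothesis testing [8], [9], the adversary selects a distribution from a given class at every step, with no limit on the number of changes. To our knowledge, the effect of a limited number of moves on the value of the testing game has not been determined.

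Dragalin, Tartakovsky and Veeravalli [10] showed that finitely many equally close alternatives produce a square-root term governed by a Gaussian maximum. See [11] for recent second-order results in multiple testing. Our case $m=0$ has the same mechanism. With moves, the number of alternatives grows with the sample size, possibly exponentially, and the true route may depend on the data.

We borrow three further ideas. The local statistic is the fixed-share update [12], whose guarantee on every interval is analyzed in [13]. The fusion step is a route version of summing the smallest local statistics [5]. The reflection argument in Lemma 1 and Theorem 1 comes from the theory of truncated variation [14], and the value $K=\sqrt2$ is a form of the known growth rate of Brownian truncated variation.

Section II states the model, and Section III constructs the equilibrium pair. Section IV derives the three consequences, Section V evaluates an example, and Section VI concludes. Longer proofs are in the Appendix.

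*Notations:* We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$, and use $\wedge$ and $\vee$ for minimum and maximum. The relation $x\asymp y$ means $x=O(y)$ and $y=O(x)$. The letter $C$ denotes positive constants depending only on $s$, $c$ and the observation laws.

## II. PROBLEM FORMULATION

### A. Binary Hypothesis Testing

A state $\theta\in\{0,1\}$ is observed by the sensors $i\in[s]$. The observations $x_i(k)$, $k\ge1$, are i.i.d. over $i$ and $k$, with law $\nu$ if $\theta=0$ and $\mu$ if $\theta=1$. The two laws are distinct and mutually absolutely continuous. Let $L$ be a finite version of $\log(\mathrm d\mu/\mathrm d\nu)$, and put

$$I_1=\mathbb E_1L,\qquad I_0=-\mathbb E_0L,\qquad I_{\min}=I_0\wedge I_1,\qquad \sigma_\theta^2=\operatorname{Var}_\theta L .$$

**Assumption 1.** We have $\mathbb E_\theta L^2<\infty$ for both $\theta$, and $1\le c<s/2$.

Throughout, $N=s-c$ and $d=s-2c$.

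### B. Moving Byzantine Attack

A *route* is a sequence $A=(A_k)_{k\ge1}$ of sets of $c$ sensors. Its number of *moves* up to time $t$ is

$$M_t(A)=\sum_{k=2}^t|A_k\setminus A_{k-1}| .$$

The budget consists of an integer $m\ge0$ and a rate $\lambda\ge0$, both known to the detector. A route is *admissible* if $M_t(A)\le m+\lambda t$ for all $t$. Let $\mathcal A$ be the set of admissible routes.

**Assumption 2.** There is a filtration $(\mathcal G_k)$ such that the vector $x(k)$ is $\mathcal G_k$-measurable and independent of $\mathcal G_{k-1}$. An attack $g$, which may depend on $\theta$, consists of a random route $B\in\mathcal A$ and reports $x'(k)$. The set $B_k$ is $\mathcal G_{k-1}$-measurable, the report $x'(k)$ is $\mathcal G_k$-measurable, and $x_i'(k)=x_i(k)$ for $i\notin B_k$.

**Remark 1.** The attacker may randomize and read every sensor, but it chooses $B_k$ before seeing $x(k)$. The attack in our lower bound needs no observations from honest sensors. The results therefore also hold for an attacker who, as in [1], reads only the compromised ones. A fixed set corresponds to $m=\lambda=0$.

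### C. Performance Metric

A detector $f$, possibly randomized, reads the reports, stops at time $T$ and outputs $f_T\in\{0,1\}$. Define

$$D(f,g)=\max_\theta\mathbb E^g_\theta T,\qquad \operatorname{err}(f,g)=\max_\theta\mathbb P_\theta^g[T<\infty,\ f_T\ne\theta].$$

The minimax Average Sample Number is

$$D^*=\inf\Big\{\sup_gD(f,g):\ \sup_g\operatorname{err}(f,g)\le\alpha\Big\}.$$

Put $b=\log(1/\alpha)$. The ratio $b/D^*$ is the minimax form of the performance metric in [1]. Let

$$n_\theta=\Big\lceil \frac b{dI_\theta}\Big\rceil,\qquad m_\theta=\lfloor m+\lambda n_\theta\rfloor,\qquad \Delta=\sqrt{b(1+m+\lambda b)} .$$

Thus $n_\theta$ is the first-order delay, and $m_\theta$ is the number of moves available by that time.

**Assumption 3 (Slow Movement).** As $\alpha\to0$, the budget may vary with $\alpha$, while $s,c,\mu,\nu$ are fixed. We require $m/b\to0$, and either (i) $\lambda=0$, or (ii) $\lambda\to0$ and $\lambda b\to\infty$.

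Assumptions 1 and 2 hold throughout. Assumption 3 is stated where it is needed.

## III. EQUILIBRIUM STRATEGY PAIR

### A. Preliminary Results

Let $W_1,\dots,W_N$ be independent standard Brownian motions. Define

$$w_j=\mathbb E\sup_A\sum_{i=1}^N\int_0^1\mathbf 1\{i\in A_t\}\,\mathrm dW_i(t).\tag{1}$$

The supremum is over piecewise constant routes in $[N]$ with at most $j$ moves. The route is chosen with hindsight, and each integral is a finite sum of increments. In particular, $w_0>0$ is the expected sum of the $c$ largest of $N$ independent standard normal variables.

Let $\psi(x)=x/(e^x-1)$, with $\psi(0)=1$, and

$$\phi(p)=\min_{x\in\mathbb R}\{px+\psi(x)\},\qquad 0<p<1 .$$

**Theorem 1.** The limit $K=\lim_{j\to\infty}w_j/\sqrt j$ exists, depends only on $(N,c)$, and satisfies

$$0<K^2\le2(N-1)\,\phi(c/N).\tag{2}$$

For $s=3$ and $c=1$ the upper bound is attained, and $K=\sqrt2$. If $N\to\infty$ and $c/N\to p\in(0,1)$, then $K^2/N\to2\phi(p)$.

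The proof is in Appendix A.

The next two lemmas control sums selected with hindsight. A *pattern* is a finitely supported array $u_i(k)\in\{0,1\}$ with at most $s$ rows. Let $J(u)$ be the total number of maximal runs of ones in its rows, and put $\langle u,\xi\rangle=\sum_{i,k}u_i(k)\xi_i(k)$. A random pattern may depend on the whole array $\xi$.

In both lemmas $\xi$ has i.i.d. centered entries of variance $\sigma^2$. Its $k$th column is measurable at time $k$ and independent of the past, in the filtration under consideration.

**Lemma 1.** Let $\tau\le\tau'$ be integrable stopping times and let $h>0$. There is a random variable $V\ge0$ with $\mathbb EV\le s\sigma^2\mathbb E[\tau'-\tau]/(2h)$ such that

$$|\langle u,\xi\rangle|\le2hJ(u)+V\tag{3}$$

for all patterns supported in $(\tau,\tau']$. Consequently, every random pattern with this support satisfies

$$\mathbb E|\langle u,\xi\rangle|\le2\sigma\sqrt{s\,\mathbb EJ(u)\,\mathbb E[\tau'-\tau]} .\tag{4}$$

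For routes in $[N]$, define

$$R_t^j(\xi)=\max_{A:\,M_t(A)\le j}\Big\{-\sum_{k\le t}\ \sum_{i\in[N]\setminus A_k}\xi_i(k)\Big\}.\tag{5}$$

**Lemma 2.** Fix the law of the entries of $\xi$, and let $n,q\ge1$ vary with $n/q\to\infty$.

1. Let $u,u'$ be random patterns on $[1,n]$ that have $O(q)$ runs and differ in $o(n)$ entries, with deterministic bounds. Then $\mathbb E|\langle u-u',\xi\rangle|=o(\sqrt{nq})$.
2. If $j=O(q)$, then $\mathbb ER_n^j(\xi)=\sigma w_j\sqrt n+o(\sqrt{nq})$.

Both lemmas are proved in Appendix B. The delay under state $\theta$ will be described by

$$D_\theta=n_\theta+\frac{\sigma_\theta\,w_{m_\theta}}{dI_\theta}\sqrt{n_\theta}.\tag{6}$$

By Theorem 1, its second term is of exact order $\Delta$.

By symmetry, we write the delay proofs for $\theta=1$ and drop that subscript. We put

$$q=m_1+1,\qquad r=n/q,\qquad \xi_i(k)=L(x_i(k))-I .$$

Under Assumption 3,

$$r\to\infty,\qquad \Delta\asymp\sqrt{nq}=n/\sqrt r,\qquad q\log r=o(\Delta).\tag{7}$$

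Every admissible route satisfies $M_n\le q-1$ and $M_t\le(n+t)/r$.

### B. Attack Strategy

Name the states so that $D_1\ge D_0$. Let $\mathcal A^*$ be the finite set of admissible routes in $[N]$ that make no move after time $n_1$. The *random-route flip attack* $g^*$ acts as follows.

- If $\theta=1$, it holds the last $c$ sensors forever and reports independent samples from $\nu$ on them.
- If $\theta=0$, it draws a route uniformly from $\mathcal A^*$ and reports independent samples from $\mu$ along it.

**Theorem 2.** Under Assumption 3, uniformly over detectors with $\operatorname{err}(f,g^*)\le\alpha$,

$$D(f,g^*)\ge\max_\theta D_\theta-o(\Delta).$$

*Proof.* Let $P$ and $Q$ be the laws of the reports and the detector's random seed under $\theta=1$ and $\theta=0$. Expectations are under $P$. We may assume $\mathbb ET\le2n$, since eventually $D_1\le 2n$.

Define $\hat R_t$ as in (5), with the maximum taken over $\mathcal A^*$. Up to time $t$,

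$$\frac{\mathrm dQ}{\mathrm dP}=\frac1{|\mathcal A^*|}\sum_{A\in\mathcal A^*}\exp\Big(-\sum_{k\le t}\sum_{i\in[N]\setminus A_k}L(x_i'(k))\Big).$$

Let $H$ be $\log(\mathrm dP/\mathrm dQ)$ at time $T$. Keeping only the largest summand gives

$$H\le dIT-\hat R_T+\log|\mathcal A^*| .\tag{8}$$

A route in $\mathcal A^*$ is specified by its initial set and at most $q$ triples (time, released sensor, captured sensor). Hence $|\mathcal A^*|\le2^N(eN^2r)^q$, and $\log|\mathcal A^*|=o(\Delta)$.

A change of measure gives $\mathbb E\exp(b\mathbf 1\{f_T=1\}-H)\le e^b\alpha+1=2$. Since $x^+\le e^x$ and $P[f_T=0]\le\alpha$, we obtain $\mathbb E(b-H)^+\le2+\alpha b\le3$. Combining this with (8) and $b>dI(n-1)$ yields

$$dI(n-T)+\hat R_T\le Z,\qquad Z\ge0,\quad \mathbb EZ=o(\Delta).\tag{9}$$

By (4), $\mathbb E|\hat R_T|=O(\Delta)$. Thus (9) gives $\mathbb E(n-T)^+=O(\Delta)$. Applying (4) on $(T,T\vee n]$, we get

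$$\mathbb E\hat R_T\ge\mathbb E\hat R_{T\vee n}-O(\sqrt{q\Delta})\ge\mathbb E\hat R_n-o(\Delta).$$

For the last step, follow the route that is optimal at time $n$ and use Wald's identity on $(n,T\vee n]$. Taking expectations in (9) now gives

$$dI(\mathbb ET-n)\ge\mathbb E\hat R_n-o(\Delta).$$

It remains to show that $\mathbb E\hat R_n\ge\sigma w_{q-1}\sqrt n-o(\Delta)$. If $\lambda=0$, this is Lemma 2(2).

In case (ii), fix an integer $p\ge2$. Put $n'=\lfloor n/p\rfloor$ and $j=\lfloor m/p+\lambda n'\rfloor$, so that $j\sim q/p\to\infty$. Consider routes that rest at a fixed set during $[1,n']$, make at most $j$ moves in each of the next $p-1$ periods of length $n'$, and then rest. They belong to $\mathcal A^*$. In each period, $c$ moves suffice to reach any starting set. Therefore

$$\mathbb E\hat R_n\ge(p-1)\,\mathbb ER_{n'}^{j-c}=(1-1/p+o(1))\,\sigma K\sqrt{nq},$$

by Lemma 2(2) and Theorem 1. Since $w_{q-1}\sim K\sqrt q$, letting $p\to\infty$ finishes the proof. ∎

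**Remark 2.** The delay in this bound is incurred under $\theta=1$, where the attacker never moves. The detector pays for ruling out the moves that could have been made under the other state.

### C. Detection Strategy

For each candidate state $\theta$, put $\epsilon_\theta=\min\{1/2,(m_\theta+1)/n_\theta\}$. Let $\rho_i^1(k)=e^{L(x_i'(k))}$ and $\rho^0_i(k)=1/\rho_i^1(k)$. Starting from $p_i^\theta(1)=1/2$, compute

$$z_i^\theta(k)=1-p_i^\theta(k)+p_i^\theta(k)\rho_i^\theta(k),\qquad p_i^\theta(k+1)=\epsilon_\theta+(1-2\epsilon_\theta)\frac{p_i^\theta(k)\rho_i^\theta(k)}{z_i^\theta(k)} .\tag{10}$$

The weight $p_i^\theta$ falls while sensor $i$ contradicts $\theta$ and recovers when it supports $\theta$ again. The fusion center computes the evidence that remains after deleting the most favorable route:

$$\Lambda_t^\theta=\min_{A\in\mathcal A}\ \sum_{k\le t}\ \sum_{i\notin A_k}\log z_i^\theta(k).\tag{11}$$

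Let $T^\theta=\inf\{t:\Lambda_t^\theta\ge b\}$. The detector $f^*$ stops at $T^0\wedge T^1$ and accepts the corresponding state, breaking ties in favor of 1. The minimum in (11) can be updated by dynamic programming over the current set and the number of moves used.

The delay analysis must show that actual moves by the attacker add no further cost of order $\Delta$. This is the role of the next lemma, which is proved in Appendix C.

**Lemma 3.** Suppose Assumption 3 holds and $\theta=1$. Let $B$ be the attacker's route, $T\ge1$ a bounded stopping time, and $A$ any random admissible route, not necessarily adapted. Put

$$u^0_i(k)=\mathbf 1\{k\le(T-1)\wedge n,\ i\notin A_k\cup B_k\},\qquad G=\sum_{k<T}|A_k\cap B_k| .$$

Then, uniformly in the attack, $T$ and $A$,

$$\mathbb E\big[-\langle u^0,\xi\rangle-IG\big]\le\sigma w_{q-1}\sqrt n+o(\Delta).$$

**Theorem 3.** For every budget, every $\alpha\in(0,1)$ and every attack $g$, we have $\operatorname{err}(f^*,g)\le\alpha$. Under Assumption 3,

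$$\sup_g\mathbb E_\theta^g[T^0\wedge T^1]\le D_\theta+o(\Delta),\qquad\theta=0,1.$$

*Proof.* Suppose first that $\theta=0$. Both $B_k$ and $p_i^1(k)$ are $\mathcal G_{k-1}$-measurable, and $\mathbb E_0e^L=1$. Hence $\prod_{k\le t}\prod_{i\notin B_k}z^1_i(k)$ is a nonnegative martingale with mean one. It dominates $e^{\Lambda_t^1}$ because $B\in\mathcal A$. Ville's maximal inequality gives $\mathbb P_0^g[T^1<\infty]\le e^{-b}=\alpha$. The other error is symmetric.

Now let $\theta=1$, drop the superscripts in (10), and take $r\ge2$, so that $\epsilon=1/r$. The update satisfies

$$p_i(k+1)\ge(1-\epsilon)\frac{p_i(k)\rho_i(k)}{z_i(k)},\qquad 1-p_i(k+1)\ge(1-\epsilon)\frac{1-p_i(k)}{z_i(k)},$$

and $p_i(k)\in[\epsilon,1-\epsilon]$. Telescoping over any time interval $E$ gives

$$\sum_{k\in E}\log z_i(k)\ge\Big(\sum_{k\in E}L(x_i'(k))\Big)^+-\log r-\frac{2|E|}r .\tag{12}$$

Fix an integer $t_0\ge1$, put $T=T^1\wedge t_0$, and let $A$ attain (11) at time $T-1$. Cut the time axis of each sensor whenever it enters or leaves $A$ or $B$. This makes at most $s+4(n+T)/r$ intervals before time $T$.

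Apply (12) on each interval outside $A$. Bound the positive part below by zero if the sensor is in $B$, and by the sum itself otherwise. Let

$$u_i(k)=\mathbf 1\{k<T,\ i\notin A_k\cup B_k\},$$

and let $G$ be as in Lemma 3. At time $k<T$, the pattern $u$ has $d+|A_k\cap B_k|$ ones. Since $\Lambda^1_{T-1}<b\le dIn$, we obtain

$$dI(T-1-n)\le-\langle u,\xi\rangle-IG+C(n+T)\frac{\log r}r .\tag{13}$$

We have $J(u)\le C(n+T)/r$, so (4) gives $\mathbb E|\langle u,\xi\rangle|\le C(n+\mathbb ET)/\sqrt r$. Taking positive parts in (13),

$$\mathbb E(T-n)^+\le1+\frac{C\,(2n+\mathbb E(T-n)^+)}{\sqrt r}.$$

Thus $\mathbb E(T-n)^+=O(\Delta)$, and the last term of (13) has expectation $o(\Delta)$.

By (4), the part of $u$ after time $n$ contributes $O(\sqrt{q\Delta})=o(\Delta)$ in expectation. The remaining part is $u^0$. Lemma 3 and (13) therefore give

$$dI(\mathbb ET-n)\le\sigma w_{q-1}\sqrt n+o(\Delta).$$

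All bounds are uniform in $g$ and $t_0$. Let $t_0\to\infty$. ∎

The two theorems together determine the equilibrium.

**Theorem 4.** Under Assumptions 1–3,

$$\boxed{\,D^*=\max_{\theta}\Big\{n_\theta+\frac{\sigma_\theta\,w_{m_\theta}}{(s-2c)I_\theta}\sqrt{n_\theta}\Big\}+o(\Delta).\,}\tag{14}$$

Moreover, uniformly over attacks $g$ and detectors $f$ with $\operatorname{err}(f,g^*)\le\alpha$,

$$D(f^*,g)-o(\Delta)\le D(f^*,g^*)\le D(f,g^*)+o(\Delta).$$

*Proof.* Theorem 3 shows that $f^*$ meets the error constraint and that $D(f^*,g)\le\max_\theta D_\theta+o(\Delta)$ for all $g$. Theorem 2 gives the matching lower bound for $D(f,g^*)$, including for $f=f^*$. ∎

## IV. EXTENSIONS

We first return to the error exponent used as the payoff in [1].

**Corollary 1 (Square-Root Law).** Let $m=0$. For fixed $\lambda>0$, let $\gamma(\lambda)$ be either the lower or the upper limit of $b/D^*$ as $\alpha\to0$. Then, as $\lambda\to0$,

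$$\gamma(\lambda)=\min_\theta\big\{(s-2c)I_\theta-K\sigma_\theta\sqrt\lambda\big\}+o(\sqrt\lambda).$$

*Proof.* The delay $D^*$ is nondecreasing in the budget, so $\gamma(\lambda)\le dI_{\min}$ by (14) with zero budget. Given any sequence $\lambda\to0$, choose $\alpha$ along it so that $\lambda b\to\infty$ and $|b/D^*-\gamma(\lambda)|\le\lambda$. Then Assumption 3 holds and $\Delta\sim b\sqrt\lambda$. By Theorem 1,

$$D_\theta=\frac b{dI_\theta}\Big(1+\frac{K\sigma_\theta\sqrt\lambda}{dI_\theta}+o(\sqrt\lambda)\Big).$$

Substitute this in (14) and take reciprocals. ∎

**Corollary 2.** Let $\lambda=0$ and $\alpha\to0$. Then $b/D^*\to(s-2c)I_{\min}$ if and only if $m=o(b)$.

*Proof.* Sufficiency follows from (14). For necessity, repeat the preceding argument with $m=\lfloor\eta b\rfloor$ and $\eta\to0$. It shows that $\limsup_{\alpha\to0} b/D^*<dI_{\min}$ for every sufficiently small fixed $\eta>0$. If $m\ne o(b)$, then $m\ge\eta b$ along a subsequence for some such $\eta$, and monotonicity in the budget applies. ∎

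We next examine the equilibrium voting rule of [1], with equal thresholds. A sensor casts a permanent vote for 1 when its cumulative reported log-likelihood ratio first reaches $a$, and a permanent vote for 0 when it first reaches $-a$. The first state to collect $N$ votes is accepted.

Let $\kappa_1>\dots>\kappa_N$ be the expected order statistics of $N$ standard normal variables. By symmetry, $w_0/d=(\kappa_1+\dots+\kappa_d)/d$.

**Theorem 5.** Let $m=\lambda=0$. Among these voting rules with worst-case error at most $\alpha$, the least worst-case delay is

$$\max_\theta\Big\{n_\theta+\frac{\sigma_\theta\kappa_1}{I_\theta}\sqrt{n_\theta}\Big\}+o(\sqrt b).$$

It equals $D^*+o(\sqrt b)$ if and only if $s=2c+1$.

*Proof.* An error requires wrong votes from $d$ honest sensors. By Ville's inequality and independence, its probability is at most $\binom Nde^{-da}$.

For a lower bound, let $\theta=0$ and let sensors $1,\dots,d$ be honest. The compromised sensors copy sensor 1 until it reaches $a$, and afterwards report a fixed point with $L>0$. The rule errs whenever sensors $1,\dots,d$ all reach $a$ before $-a$.

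Under $\mu$, a walk reaches $a$ before $-a$ with probability bounded away from zero, uniformly in $a$. Its mean overshoot over $a$ is at most $\mathbb E_1(L^+)^2/I_1$ [17]. A change of measure and Jensen's inequality show that the same event has probability at least $e^{-a}/C$ under $\nu$. The smallest feasible threshold is therefore $a=b/d+O(1)$.

Let $\tau_1,\dots,\tau_N$ be the times at which the honest sensors cast correct votes. Always $T\le\max_i\tau_i$. If the compromised sensors withhold the correct vote, equality holds outside the error event.

For a random walk with positive drift and finite variance, the normalized passage time $(\tau_i-a/I_\theta)/\sqrt{a\sigma_\theta^2/I_\theta^3}$ converges to a standard normal variable, together with its second moment [16, Ch. 3]. The error event thus changes the expected delay by $O(a\sqrt\alpha)$, and the formula follows. Finally, $\kappa_1=w_0/d$ exactly when $d=1$. ∎

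**Remark 3.** Permanent votes are unsafe once the attacker moves. If $L$ is unbounded above, $d$ moves let it visit $N$ sensors in $d+1$ steps and force a vote for 1 from each with a single report. The error probability then tends to one as $a\to\infty$.

## V. NUMERICAL EXAMPLE

We evaluate the formulas for the Gaussian model used in [1], with means $\pm1$ and unit variance. No simulation is involved. Here $I_\theta=\sigma_\theta=2$.

For $s=3$ and $c=1$, Corollary 1 reads

$$\gamma(\lambda)=2-2\sqrt{2\lambda}+o(\sqrt\lambda).$$

At one move per thousand samples, the leading correction is about 4.5% of the value. The route-counting quantity $\lambda\log(1/\lambda)$ is about 0.35% of it.

For $s=10$, the table gives the coefficient of $\sqrt n$ in the delay against a fixed compromised set, and the bound (2).

| $c$ | Voting, $\kappa_1$ | Optimal, $w_0/d$ | Upper bound on $K$ |
|---|---|---|---|
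| 1 | 1.49 | 0.19 | 2.81 |
| 2 | 1.42 | 0.38 | 3.36 |
| 3 | 1.35 | 0.62 | 3.44 |
| 4 | 1.27 | 0.95 | 3.03 |

## VI. CONCLUSION

For i.i.d. sensors with finite log-likelihood variance, we have found the second-order minimax delay against a slowly moving Byzantine attacker with a known budget, and a strategy pair that attains it. The cost grows as the square root of the number of moves. The exponent at a fixed positive rate $\lambda$ remains open, as does a closed form for $K$ at general $(s,c)$.

## VII. APPENDIX

### A. Proof of Theorem 1

Write $\Gamma(A)$ for the sum of integrals in (1), taken over the time interval under consideration.

*Existence.* Two routes can be joined using at most $c$ moves. Brownian scaling gives $w_{j+j'+c}\ge\sqrt t\,w_j+\sqrt{1-t}\,w_{j'}$ for $0<t<1$. Optimizing over $t$ yields $w_{j+j'+c}^2\ge w_j^2+w_{j'}^2$. By Fekete's lemma, $w_j^2/(j+c)$ converges to its supremum, which is positive. Finiteness follows from the next step.

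*Upper bound.* Fix $p\in(0,1)$ and let $x$ attain $\phi(p)$, so that $\psi'(x)=-p$. For a standard Brownian motion $W$, reflect $X_t=W_t-xt/2$ in $[0,1]$:

$$Y_t=Y_0+X_t-U_t+U_t' .$$

Here $U$ increases only when $Y=1$, and $U'$ only when $Y=0$. The stationary density of $Y$ is $xe^{-xy}/(1-e^{-x})$, and in stationarity $\mathbb EU_t=t\psi(x)/2$ [15, Ch. 5]. We start $Y$ from this law. Formulas at $x=0$ are read by continuity.

On any interval, the increment of $X$ is at most 1 plus the increment of $U$. Let $\bar W$ be the average of the $W_i$. Apply this bound with $p=c/N$ to each of the standard Brownian motions $(W_i-\bar W)/\sqrt{1-1/N}$.

A route on $[0,t]$ with $j$ moves consists of at most $j+c$ intervals of occupation, with total length $ct$. The contribution $c\bar W(t)$ has mean zero. Therefore

$$w_j\sqrt t\le\sqrt{1-1/N}\,\Big(j+c+\frac{xct}2+\frac{Nt\psi(x)}2\Big)=\sqrt{1-1/N}\,\Big(j+c+\frac{Nt\phi(p)}2\Big).$$

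Optimizing over $t$ gives $w_j^2\le2(N-1)\phi(c/N)(j+c)$, which proves (2).

*Two tools for the lower bounds.* Any random route $A$ on $[0,t]$, with integrable reward and number of moves $M(A)$, satisfies

$$\mathbb E\Gamma(A)\le K\sqrt{t\,(\mathbb EM(A)+c)}\le\frac{K^2t}4+\mathbb EM(A)+c.\tag{15}$$

To see this, join $k$ independent copies and fix $\eta>0$. With probability tending to one, the joined route has at most $k(\mathbb EM+c+\eta)$ moves and reward at least $k(\mathbb E\Gamma-\eta)$. On the remaining event use a fixed constant route, at an expected cost of $O(\sqrt k)$. Compare with (1), and let $k\to\infty$ and then $\eta\to0$.

Next, let $u_t=1$ if the first boundary point that $Y$ visits at or after time $t$ is 1, and $u_t=0$ otherwise. The hitting probabilities of Brownian motion with drift give

$$\mathbb P[u_t=1]=\int_0^1\frac{xe^{-xy}}{1-e^{-x}}\cdot\frac{e^{xy}-1}{e^x-1}\,\mathrm dy=-\psi'(x)=p .$$

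Let $J_t$ count the switches of $u$ from 0 to 1 in $[0,t]$. It has all moments, because the complete crossing cycles of $Y$ have i.i.d. positive durations.

The process $u$ switches on when $Y=0$ and off when $Y=1$, so $\int_0^tu\,\mathrm dY\ge J_t-1$. Also, $u=1$ whenever $Y=1$, and $u=0$ whenever $Y=0$. Hence $\int_0^tu\,\mathrm dX\ge J_t-1+U_t$, and

$$\mathbb E\int_0^tu\,\mathrm dW\ge\mathbb EJ_t-1+\frac{t\phi(p)}2 .\tag{16}$$

*Three sensors.* Here $N=2$, $p=1/2$, $x=0$ and $\phi(p)=1$. Take $W=(W_1-W_2)/\sqrt2$. Occupy sensor 1 when $u=1$ and sensor 2 otherwise. This uses at most $2J_t+1$ moves and earns $W_2(t)+\sqrt2\int_0^t u\,\mathrm dW$. By (15) and (16),

$$\sqrt2\,(\mathbb EJ_t-1+t/2)\le K\sqrt{2t(\mathbb EJ_t+1)}\le K(\mathbb EJ_t+1+t/2).$$

Letting $t\to\infty$ gives $K\ge\sqrt2$, which matches (2).

*Large networks.* Fix $t$ and a finite uniform grid on $[0,t]$. Let $\tilde u$ equal, on each grid interval, the value of $u$ at its left endpoint. Take $N$ independent copies of $(W,\tilde u)$.

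On each grid interval the number of ones is binomial with parameters $(N,p)$. Changing an expected $o(N)$ entries makes it exactly $c$. The resulting route has at most $N\mathbb EJ_t+o(N)$ expected moves. By Cauchy–Schwarz, the changes alter the expected reward by $o(N)$. Thus (15) gives

$$\frac t4\liminf_{N\to\infty}\frac{K^2}N\ge\mathbb E\int_0^t\tilde u\,\mathrm dW-\mathbb EJ_t .$$

As the grid is refined, the integral converges almost surely to $\int_0^t u\,\mathrm dW$. It is dominated by $2(J_t+1)\sup_{[0,t]}|W|$, so the expectations converge too. Use (16) and let $t\to\infty$ to obtain $\liminf K^2/N\ge2\phi(p)$. The reverse bound follows from (2), since $\phi$ is concave and hence continuous on $(0,1)$. ∎

### B. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In one row, put $y_k=\xi_i(k)\mathbf 1\{\tau<k\le\tau'\}$. Let $Y_0=0$, let $Y_k$ be the point of $[-h,h]$ nearest to $Y_{k-1}+y_k$, and put $\delta_k=Y_{k-1}+y_k-Y_k$. Over any interval,

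$$\Big|\sum y_k\Big|\le2h+\sum|\delta_k| .$$

This gives (3), with $V$ the sum of $|\delta_k|$ over all rows and times.

Moreover, $(Y_{k-1}+y_k)^2\ge Y_k^2+2h|\delta_k|$. The $y_k$ are martingale differences, so

$$2h\,\mathbb E\sum_{k\le t}|\delta_k|\le\sum_{k\le t}\mathbb Ey_k^2-\mathbb EY_t^2 .\tag{17}$$

The right side is at most $\sigma^2\mathbb E[\tau'-\tau]$, which bounds $\mathbb EV$. Optimizing over $h$ gives (4). ∎

*Proof of Lemma 2.* Put $r=n/q$. Divide time into blocks of length $\ell=o(r)$. Call one row of one block a *cell*, and let $\bar\xi$ be obtained by averaging $\xi$ within each cell. We first show that

$$\mathbb E|\langle u,\xi-\bar\xi\rangle|=o(\sqrt{nq})\tag{18}$$

for every random pattern on $[1,n]$ with $O(q)$ runs.

Fix $\eta>0$. Run the construction of Lemma 1 separately in each cell, with $h=\eta\sqrt r$, and let $V_{\rm cell}$ be the resulting sum of the $|\delta_k|$.

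A cell on which $u$ is constant contributes zero to $\langle u,\xi-\bar\xi\rangle$. Any other cell, containing $j\ge1$ runs, contributes at most $4hj+2V_{\rm cell}$ in absolute value. Each run in such a cell contains an endpoint of a run of $u$. Hence

$$|\langle u,\xi-\bar\xi\rangle|\le8hJ(u)+2\sum V_{\rm cell}.$$

Let $X_1,\dots,X_\ell$ be the partial sums in a cell, and let $F=\{\max_k|X_k|>h\}$. Outside $F$ we have $Y_\ell=X_\ell$, so (17) gives $2h\,\mathbb EV_{\rm cell}\le\mathbb E[X_\ell^2\mathbf 1_F]$.

Kolmogorov's inequality gives $\mathbb P[F]\le\sigma^2\ell/(\eta^2r)\to0$. The variables $X_\ell^2/\ell$, $\ell\ge1$, are uniformly integrable, by the central limit theorem and their constant mean. Thus $\mathbb EV_{\rm cell}=o(\ell/h)$. There are $O(n/\ell)$ cells, so the expectation in (18) is at most $(O(\eta)+o(1))\sqrt{nq}$. Letting $\eta\to0$ proves (18).

*Part (1).* Suppose the patterns differ in at most $\delta n$ entries, where $0<\delta\to0$. Take $\ell=\lceil r\sqrt\delta\rceil$. By Cauchy–Schwarz,

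$$\mathbb E|\langle u-u',\bar\xi\rangle|\le\sqrt{\delta n}\,\sqrt{sn\sigma^2/\ell}\le\sigma\sqrt s\,\delta^{1/4}\sqrt{nq}.$$

Now apply (18) to both patterns.

*Part (2).* Take $\ell=\lceil\sqrt r\rceil$. We may assume that $\ell$ divides $n$. Indeed, by (4) and Theorem 1, rounding $n$ down changes both sides by $O(\sqrt{q\ell})$.

Let $X$ be the array of cell sums, and put $\Psi(X)=R^j_{n/\ell}(X)$. The value of a route on $\bar\xi$ is the average, over the $\ell$ offsets, of the values on $X$ of that route sampled once per block. Sampling adds no moves, and block-constant routes are allowed. So $R_n^j(\bar\xi)=\Psi(X)$, and (18) gives

$$\mathbb ER_n^j(\xi)=\mathbb E\Psi(X)+o(\sqrt{nq}).\tag{19}$$

Next consider the Brownian motions $\sigma W_i$ on $[0,n]$. The objectives in (1) and (5) differ by the sum over all $N$ rows, which has mean zero. By path continuity and monotone convergence, there is a power of two $a$ for which restricting moves to multiples of $1/a$ changes the expected maximum by at most 1.

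Apply (19) to the standardized increments on this grid, with $(an,a\ell)$ in place of $(n,\ell)$, and rescale. This gives

$$\sigma w_j\sqrt n=\mathbb E\Psi(X')+o(\sqrt{nq}),$$

where $X'$ has i.i.d. centered normal entries of variance $\sigma^2\ell$.

By the central limit theorem and equality of second moments, an entry of $X$ can be coupled to an entry of $X'$ with mean square difference $o(\ell)$. Couple the cells independently. Then (4), applied to $X-X'$, gives $\mathbb E|\Psi(X)-\Psi(X')|=o(\sqrt{nq})$. ∎

### C. Proof of Lemma 3

We relabel the sensors so that the attacker appears to stand still. The relabeling ignores short visits, which could otherwise change the label of a sensor held by $A$ and so give $A$ a free move.

*Step 1: labels.* Call a maximal interval on which $B$ is constant an *epoch*. At most $q$ epochs meet $[1,n]$. Put $\ell=\lceil r^{3/4}\rceil$. Let $\bar B_1=B_1$. Set $\bar B_k=B_k$ if $k$ is the $\ell$th step of an epoch, and $\bar B_k=\bar B_{k-1}$ otherwise.

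By a fixed rule, choose bijections $\pi_k:[s]\setminus\bar B_k\to[N]$ such that $\pi_k$ and $\pi_{k-1}$ agree on their common domain. Define $\zeta_{\pi_k(i)}(k)=\xi_i(k)$. Since $\pi_k$ is $\mathcal G_{k-1}$-measurable, the column $\zeta(k)$ is independent of $\mathcal G_{k-1}$. Its entries are i.i.d. with the same law as those of $\xi$.

*Step 2: a route on the labels.* Put $\tau=T\wedge n$ and $\mathcal E=\{G\le qr^{2/3}\}$. Let $E_1,E_2,\dots$ be, in order, the intersections of epochs with $[1,(T-1)\wedge n]$ that have at least $\ell$ elements. Let $\pi^j$ be the labeling at the $\ell$th step of $E_j$. Its domain is the complement of the attacker's set on $E_j$. The labelings $\pi^j$ and $\pi^{j+1}$ agree on their common domain.

Call $k\in E_j$ *good* if $A_k\cap B_k=\emptyset$. On $\mathcal E$, set $\tilde A_k=\pi^j(A_k)$ at good times. Hold $\tilde A$ constant until the next good time, and extend its first value backwards. If there is no good time, or if $\mathcal E$ fails, let $\tilde A$ be a constant route.

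On $\mathcal E$, let $k<k'$ be consecutive good times. If they lie in the same or in adjacent intervals $E_j$, every sensor of $A_k\cap A_{k'}$ keeps its label. In that case

$$|\tilde A_{k'}\setminus\tilde A_k|\le|A_{k'}\setminus A_k| .$$

Otherwise, a whole interval $E_j$ without good times lies between them, and it contributes at least $\ell$ to $G$. This happens at most $\lfloor qr^{-1/12}\rfloor$ times and costs at most $c$ moves each time. Therefore, in all cases,

$$M_\tau(\tilde A)\le j^*:=q-1+c\lfloor qr^{-1/12}\rfloor .$$

Define

$$u_i'(k)=\mathbf 1\{k\le\tau,\ i\notin\bar B_k,\ \pi_k(i)\notin\tilde A_k\}.$$

Both $u^0$ and $u'$ have $O(q)$ runs, and

$$-\langle u',\xi\rangle\le R_\tau^{j^*}(\zeta).\tag{20}$$

*Step 3: comparison.* On $\mathcal E$, the patterns $u^0$ and $u'$ agree at every good time that is at least the $\ell$th step of its epoch. At most $q\ell+qr^{2/3}+1=o(n)$ other times lie in $[1,\tau]$. Lemma 2(1) gives

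$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\langle u^0-u',\xi\rangle|\big]=o(\Delta).$$

Outside $\mathcal E$, apply (3) on $[1,n]$ with $h=r^{3/5}$. For large $r$,

$$|\langle u^0-u',\xi\rangle|\le Cqr^{3/5}+2V\le IG+2V,$$

where $\mathbb EV=O(nr^{-3/5})=o(\Delta)$. Combining the two cases with (20),

$$\mathbb E\big[-\langle u^0,\xi\rangle-IG\big]\le\mathbb ER_\tau^{j^*}(\zeta)+o(\Delta).$$

The process $R_t^{j^*}(\zeta)$ is a $(\mathcal G_t)$-submartingale, because an optimal route can be extended by one step without moving. Optional stopping and Lemma 2(2) give

$$\mathbb ER_\tau^{j^*}(\zeta)\le\mathbb ER_n^{j^*}(\zeta)=\sigma w_{j^*}\sqrt n+o(\Delta).$$

Finally, $w_{j^*}=w_{q-1}+o(\sqrt q)$. Indeed, $j^*\ne q-1$ forces $q\ge r^{1/12}\to\infty$, and then $j^*/q\to1$ and Theorem 1 applies. The estimates hold along every sequence of attacks, stopping times and routes, so they are uniform. ∎
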